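# On Escaping Degenerate Saddles in Distributed Nonconvex Optimisation via Dithered ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether decentralised ADMM can find local minimisers, and not only stationary points, when the saddles of the problem are arbitrarily degenerate. We consider a coercive sum of $C^3$ local costs with Lipschitz gradients and a convex regulariser, all of them tame (for example, semialgebraic or analytic). The penalty parameter is large enough, and each agent adds a small Gaussian dither of size $\sigma$ to its estimate of the central variable. We prove that, with high probability, the iterates are close to a set of local minimisers after $\exp(O(\log^{2m+1}(1/\sigma)))$ iterations. Here $m$ is the total number of primal variables, and the implied constant depends on the instance. No strict-saddle or genericity assumption is made. The bound follows from a theorem on gradient iterations whose noise has a Gaussian-type density, and it does not require reversibility. With a slowly vanishing dither, bounded iterates approach local minimisers almost surely, using $O(\log\log r)$ consensus steps in iteration $r$. For each polynomial rate of decay, we construct an instance on which this fails.

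## I. Introduction

We consider $n$ agents that communicate over a connected graph in order to solve

$$\underset{x\in\mathbb R^p}{\text{minimise}}\quad f(x):=\sum_{i=1}^n f_i(x)+g(x).\tag{1}$$

The smooth, possibly nonconvex cost $f_i$ is private to agent $i$, and the convex regulariser $g$ is shared. Mafakheri, Manton and Shames [1] replace the central node of ADMM by an inner consensus loop of logarithmically growing length. Their guarantee is that limit points are stationary. It leaves open whether the network has minimised anything, even locally.

Most results that exclude saddles need a direction of negative curvature. This is the case for noisy gradient methods [2], [3] and for primal-dual and ADMM schemes [4], [5]. A nonsmooth version of this condition holds for generic weakly convex semialgebraic problems [6], but not for every given one. Third derivatives handle one further order of degeneracy [7].

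Arbitrary degeneracy has been treated in two ways. The first applies to reversible Langevin dynamics, whose invariant measure is explicit. Spectral and isoperimetric estimates then give polynomial bounds in the absence of energy barriers [8], [9], and logarithmic annealing is available for smooth distributed problems [10]. ADMM with a fixed penalty is in general not reversible, and neither is stochastic gradient descent. Without reversibility, noise can itself produce a drift [11]. The second way is large deviations theory [12], [13], which covers such dynamics. It determines exit times up to a factor $\exp(o(\sigma^{-2}))$. For a degenerate saddle the leading exponent is zero, so this factor is the entire answer. Forcing the noise to follow a descending path step by step gives only a bound of the form $\exp(O(1/\sigma))$.

We obtain a quasi-polynomial bound. Our contributions are as follows.

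- For gradient iterations on a tame coercive function, with a variable metric and noise of Gaussian type and size $\sigma$, we show that local minimisers are reached in $\exp(O(\log^{2m+1}(1/\sigma)))$ steps in dimension $m$. The covariance of the noise may depend arbitrarily on the past. To our knowledge, this is the first quasi-polynomial bound that assumes neither reversibility nor a bound on the degeneracy.
- We apply the result to a dithered version of the algorithm in [1], under (A1)–(A4) below. If the dither vanishes slowly, bounded iterates approach local minimisers almost surely. A total of $O(T\log\log T)$ communication rounds suffices for $T$ iterations.
- For every $a>0$ we give an instance on which any sufficiently small dither that decays like $r^{-a}$, or faster, leaves the algorithm at a saddle with probability at least $1/2$.

The proofs use Lipschitz stratifications. These were applied to subgradient sequences by Lai and Song [14], and related stratified estimates appear in [15]. Those works study convergence to critical points. Here the stratification supplies test functions that let us bound from below the probability of leaving such points.

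Section II collects the tools. Section III states the algorithm and the results, and Section IV proves the positive ones. Section V constructs the trapping example, and Section VI concludes.

## II. Preliminaries

*Notations.* We write $|\cdot|$ for the Euclidean norm and $B(z,R)$ for a closed ball. For a vector field $w$ on a ball, $\|w\|$ is its supremum norm plus its Lipschitz constant.

*Graphs.* Let $W$ be a doubly stochastic weight matrix of a connected undirected graph, as in [1].

**Lemma 1** ([1, Lemma 1]). There are $C>0$ and $\rho\in(0,1)$ such that $W^t-n^{-1}\mathbf 1\mathbf 1^T$ has spectral norm at most $C\rho^t$ for all $t\ge1$.

*Tame functions.* A set is *definable* if it is globally subanalytic. A function is *tame* if its restriction to every closed ball is definable. Semialgebraic and real analytic functions are tame. We use the following standard facts [16].

- The members of a definable family have boundedly many connected components.
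- Two points of one component can be joined within it by a path from a definable family.
- The functions of one variable in a definable family are $C^1$ and monotone on each of boundedly many pieces.
- A tame $C^1$ function has finitely many critical values on a ball.

**Definition 2.** A *well* of a function is a connected component of its set of stationary points in which every point is a local minimiser.

*Stratifications.* A stratification of $X$ is given by closed sets $X^0\subset X^1\subset\dots\subset X$ such that each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. The components of these manifolds are the strata. A vector field is *stratified* if it is tangent to the strata. In particular, it vanishes on $X^0$.

The next lemma is the existence theorem for Mostowski's Lipschitz stratifications in families [17], [18], expressed through the extension property of [19].

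**Lemma 3.** Let $X$ range over a definable family of compact sets, each with a fixed number of subsets taken from definable families, one of these subsets being a point. There are a constant $C$ and a definable family of stratifications such that each given subset is a union of strata and the following holds. If $j\geq 1$ and $X^{j-1}\subset V\subset X^j$, then every $\omega$-Lipschitz stratified field on $V$ extends to a $C\omega$-Lipschitz stratified field on $X$.

**Lemma 4** (Whitney; see [20, Ch. VI]). Let $V\subset\mathbb R^k$ and let $\zeta:V\to\mathbb R^k$ be bounded by $1$ and $1$-Lipschitz. Suppose that $|\langle\zeta(a),b-a\rangle|\le|b-a|^2$ for all $a,b\in V$. Then there is $U:\mathbb R^k\to\mathbb R$ such that $U=0$ and $\nabla U=\zeta$ on $V$, and the Lipschitz constant of $\nabla U$ is bounded in terms of $k$.

## III. Algorithm and the Main Results

We make the following assumptions on (1).

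- **(A1)** Each $f_i$ is tame and $C^3$, and $\nabla f_i$ is $L$-Lipschitz.
- **(A2)** The function $g$ is tame, proper, closed and convex, and $f$ is coercive.
- **(A3)** The graph is fixed, undirected and connected, with weight matrix $W$.
- **(A4)** The penalty parameter satisfies $\beta>2L$.

**Algorithm 1 (Dithered distributed ADMM).** Choose $x_i^0$ and set $\lambda_i^0=-\nabla f_i(x_i^0)$. In iteration $r$, agent $i$ runs $t_r$ consensus steps, draws an independent standard Gaussian vector $\xi_i^r$, and computes

$$\begin{aligned}
x_{0,i}^{r+1}&=\operatorname{Prox}_{g/(n\beta)}\Big(\sum_j[W^{t_r}]_{ij}(x_j^r+\lambda_j^r/\beta)\Big)+\sigma_r\xi_i^r,\\
x_i^{r+1}&=\arg\min_x\ f_i(x)+\langle\lambda_i^r,x\rangle+\tfrac\beta2|x-x_{0,i}^{r+1}|^2,\\
\lambda_i^{r+1}&=\lambda_i^r+\beta(x_i^{r+1}-x_{0,i}^{r+1}).
\end{aligned}$$

For $\sigma_r=0$ this is the iteration of [1]. It uses no tests on function values and no restarts.

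**Theorem 5.** Assume (A1)–(A4), fix the initial point, and put $m=np$.

(a) For every $\delta>0$ there are $C,\sigma_*>0$ with the following property. Let $\sigma_r=\sigma\in(0,\sigma_*]$ and $\rho^{t_r}\le\sigma^2$. With probability at least $1-\sigma$, there is a well of $f$ that lies within distance $\delta$ of every $x_i^r$ for all $r$ such that

$$\exp\big(C\log^{2m+1}(1/\sigma)\big)\le r\le\exp\big(1/(C\sigma^2)\big).$$

(b) Let $\sigma_r>0$ be nonincreasing, let $\rho^{t_r}\le\sigma_r^2$ for large $r$, and suppose that

$$\sigma_r^2\log r\to0,\qquad \log^{2m+1}(1/\sigma_r)=o(\log r).\tag{2}$$

Almost surely on the event that the iterates are bounded, $x_i^r-x_j^r\to0$ for all $i,j$, and the distance from $x_i^r$ to a single well of $f$ tends to zero. In particular, every limit point is a local minimiser of (1). The iterates are almost surely bounded if $\operatorname{dom}g$ is bounded.

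We deduce this from a result on the iteration

$$s^{r+1}=s^r-\alpha M(s^r)\nabla\varphi(s^r)+e^r,\qquad s^r\in\mathbb R^m.\tag{3}$$

Its hypotheses involve a level $\bar\varphi$, a constant $\kappa\ge1$ and a closed ball $\mathcal B$ whose interior contains $\{\varphi\le\bar\varphi+4\}$.

- **(B1)** The function $\varphi$ is tame and coercive, and $\nabla\varphi$ is locally Lipschitz. The matrix $M(s)$ is symmetric, positive definite and locally Lipschitz in $s$.
- **(B2)** We have $\sigma\le\alpha\le1$, and $\varphi(s-\alpha M\nabla\varphi(s))\le\varphi(s)-\alpha|\nabla\varphi(s)|^2/\kappa$ on $\mathcal B$.
- **(B3)** Given the past, $e^r$ has a mean of norm at most $\kappa\sigma^2$, and a density that lies between $\kappa^{-1}\sigma^{-m}e^{-\kappa|e|^2/\sigma^2}$ and $\kappa\sigma^{-m}e^{-|e|^2/(\kappa\sigma^2)}$.

**Theorem 6.** For every $\delta>0$ there are $C,\sigma_*>0$, depending only on $\varphi,M,\bar\varphi,\mathcal B,\kappa,\delta$, with the following property. Suppose that (B1)–(B3) hold with $0<\sigma\le\sigma_*$, and that $\varphi(s^0)\le\bar\varphi$. Put

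$$N_1=\exp\big(C\log^{2m+1}(1/\sigma)\big),\qquad N_2=\exp\big(\alpha/(C\sigma^2)\big).$$

With probability at least $1-\sigma$, we have $\varphi(s^r)\le\bar\varphi+1$ for $r\le N_2$, and there is a well $Z$ of $\varphi$ with $\operatorname{dist}(s^r,Z)\le\delta$ for $N_1\le r\le N_2$.

The last result shows that polynomial decay cannot replace (2).

**Theorem 7.** For every $a>0$ and every network satisfying (A3), there is a semialgebraic instance satisfying (A1) and (A2) in which $0$ is stationary and is not a local minimiser. For each $\beta>2L$ and all large $r_0$, it has the following property. If $0<\sigma_r\le(r+r_0)^{-a}$, $\rho^{t_r}\le(r+r_0)^{-a}$ and $x_i^0=0$, then all $x_i^r$ converge to $0$ with probability at least $1/2$.

**Remark 8.** The choice $\sigma_r=1/\log(r+3)$ satisfies (2) for every instance and allows $t_r=O(\log\log r)$. Any schedule with $t_r/\log\log r\to\infty$ then works without knowledge of $\rho$.

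**Remark 9.** With $M=I$ and $\sigma=\alpha$, iteration (3) is stochastic gradient descent with a constant step, and (B2) holds for small $\alpha$. Under (B1) and (B3), it therefore reaches a neighbourhood of a well in $\exp(O(\log^{2m+1}(1/\alpha)))$ steps. Assumption (B3) does not cover bounded noise.

**Remark 10.** The constants depend on the instance and are not estimated, so there is no conflict with the hardness of testing local minimality [21]. Convergence is to a set, and we do not claim convergence to one of its points.

## IV. Proof of the Main Results

Put $\phi=\alpha\varphi$, $\Lambda=\log(1/\sigma)$ and $\langle u,v\rangle_z=\langle M(z)^{-1}u,v\rangle$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\varphi,M,\bar\varphi,\mathcal B,\kappa$. Vector fields are defined on $\mathcal B$. By (B2) and the Lipschitz continuity of $\nabla\varphi$, there is $c_0>0$ such that

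$$\phi(s^{r+1})\le\phi(s^r)-c_0|\nabla\phi(s^r)|^2+C|e^r|^2\tag{4}$$

whenever $s^r\in\mathcal B$ and $|e^r|\le2$.

Hypothesis (B3) is preserved by conditioning on the past at a stopping time. Every estimate below can therefore be restarted at such a time.

We first construct test functions whose drift is small near a level set of $\phi$. We use them to show that the iterates rarely climb by much more than $\sigma^2\Lambda$. We then show that the iterates can travel along a level set.

### A. Vector fields and test functions

**Lemma 11.** Let $F(t,x)$ range over a definable family of continuous functions on $I\times\mathcal B'$. Here $I$ is a compact interval that may vary, and $\mathcal B'$ is a fixed ball centred at $0$. Suppose that $F$ and $\nabla_xF$ are uniformly bounded, and that $F$ is $C^1$ except at boundedly many values of $t$.

Then each $F$ has a set $E\subset I$ of boundedly many points, including the endpoints, with the following property. If $d=\operatorname{dist}(t,E)>0$, there is a $C/d$-Lipschitz field $w$ with $w(0)=0$ and

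$$|\partial_tF+\langle w,\nabla_xF\rangle|\le C|F|/d\quad\text{on }\{t\}\times\mathcal B'.$$

The constant $C$ depends only on the family.

*Proof.* For $\epsilon\in(0,1)$, apply Lemma 3 to the union of the sheets $\{(t,\epsilon x,0)\}$ and $\{(t,\epsilon x,\epsilon F(t,x))\}$. Take as subsets the two sheets, the axis $I\times\{0\}\times\{0\}$ and its endpoints. Let $E_\epsilon$ consist of the $t$-coordinates of $X^0$ and the exceptional values of $t$. Its size is bounded, so $E_\epsilon$ has a finite Hausdorff limit $E$ along some sequence $\epsilon\to0$.

Fix $t\notin E$ and take $\epsilon$ in this sequence, so small that $\operatorname{dist}(t,E_\epsilon)\ge d/2$ and $\epsilon\ll d$. The point $(t,0,0)$ lies on a one-dimensional stratum inside the axis. Extend the field that equals $(1,0,0)$ there and vanishes on $X^0$. This gives a stratified $C/d$-Lipschitz field $v=(v_1,v_2,v_3)$. On the part of $X$ with first coordinate $t$, it differs from $(1,0,0)$ by at most $C\epsilon/d$. On this part we may divide by $v_1$, and so assume $v_1=1$.

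Tangency to the sheets gives $v_3=0$ at $(t,\epsilon x,0)$, and $v_3=\epsilon\partial_tF+\langle v_2,\nabla_xF\rangle$ at $(t,\epsilon x,\epsilon F)$, for interior $x$. The values of $v$ at these two points differ by at most $C\epsilon|F|/d$. Hence $w(x)=v_2(t,\epsilon x,0)/\epsilon$ has the required properties. ∎

We use Lemma 11 in two ways.

*Levels.* Let $z\in\mathcal B$, and let $\psi$ be $\phi$ plus an affine function with bounded coefficients. Take $F=\psi(z+x)-t$ on a large fixed interval. For a level $t$ at distance $d$ from $E$, we obtain a field with

$$w(z)=0,\qquad\|w\|\le C/d,\qquad|\langle w,\nabla\psi\rangle-1|\le C|\psi-t|/d.\tag{5}$$

*Paths.* Let $\gamma$ belong to a definable family of paths in $\mathcal B$ of bounded speed and duration. Take $F=\phi(\gamma(t)+x)-\ell$, translate the resulting field, and add $\gamma'(t)$. For a time $t$ at distance $d$ from $E$, we obtain a field with

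$$w(\gamma(t))=\gamma'(t),\qquad\|w\|\le C/d,\qquad|\langle w,\nabla\phi\rangle|\le C|\phi-\ell|/d.\tag{6}$$

The next lemma replaces a Lipschitz field by a gradient. The change is almost tangent to a prescribed level set.

**Lemma 12.** Let $z\in\mathcal B$, $\epsilon>0$ and $0<R\le1+\operatorname{diam}\mathcal B$. Let $w$ be $1$-Lipschitz with $|w|\le R$. There is a function $U$ on $\mathcal B$ such that $|U|\le\epsilon R^2$, $|\nabla U|\le CR$, $\nabla U$ is $C$-Lipschitz, and

$$M\nabla U(z)=w(z),\qquad|\langle M\nabla U-w,\nabla\phi\rangle|\le C|\phi-\phi(z)|.\tag{7}$$

Here $C$ also depends on $\epsilon$.

*Proof.* Let $X\subset\mathbb R^{m+1}$ be the union of $\mathcal B\times\{0\}$ and the graph of $\varphi-\varphi(z)$ over $\mathcal B$. Apply Lemma 3 with these two sheets and the point $(z,0)$ as subsets. Extend $M$ as $\operatorname{diag}(M,1)$ and $w$ as $(w,0)$, independently of the last coordinate.

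It suffices to find $U$ on $\mathbb R^{m+1}$, with the stated bounds, such that $v=M\nabla U-w$ is stratified on $X$. Indeed, $v$ then vanishes at $(z,0)$. Comparing its last component on the two sheets, as in Lemma 11, gives (7) for the restriction of $U$ to $\mathcal B\times\{0\}$.

*Step 1: separating the sheets of a stratum.* Let $j\ge1$ and $a\in X^j\setminus X^{j-1}$. Write $T_a$ for the tangent space, $P_a$ for the orthogonal projection onto it, and $d(a)=\operatorname{dist}(a,X^{j-1})$. Extend a unit tangent vector at $a$, together with the zero field on $X^{j-1}$, by Lemma 3. This shows that, in operator norm,

$$|P_a-P_b|\le C|a-b|/d(a)\qquad(b\in X^j\setminus X^{j-1}).\tag{8}$$

Consequently, for small $c$, the set $X^j\cap B(a,cd(a))$ is covered by graphs over a disc in $a+T_a$ whose derivatives are $C/d(a)$-Lipschitz. These graphs are components of the intersection of $X^j$ with a ball and a cylinder, so their number is bounded.

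Take a Whitney covering of $X^j\setminus X^{j-1}$ by such balls. Split it into boundedly many families, in each of which the doubled balls are disjoint. Selecting one graph within each ball of a family, we cover $X^j\setminus X^{j-1}$ by boundedly many sets $S$ that satisfy

$$|(I-P_a)(b-a)|\le C|b-a|^2/d(a)\qquad(a,b\in S).\tag{9}$$

For points in different balls, (9) holds because $|b-a|\ge cd(a)$. For $j=0$, the sets $S$ are the individual points of $X^0$.

*Step 2: correcting one set at a time.* Start with $U=0$ and process the sets $S$ in order of increasing $j$. Let $V$ be the union of those already processed. Suppose that $v$ is $C$-Lipschitz, bounded by $CR$, and stratified on $V$. Let $\tilde v$ be a stratified extension of $v|_V$ from Lemma 3, with $\tilde v=0$ if $j=0$.

For $a\in S$, let $\zeta(a)$ be the unique vector orthogonal to $T_a$ with $v(a)+M(a)\zeta(a)\in T_a$. Set $\zeta=0$ on $V$. Then $\zeta(a)=-Q_av(a)=Q_a(\tilde v-v)(a)$, where $Q_a$ is a bounded linear map that vanishes on $T_a$ and varies as in (8). Since $\tilde v-v$ is Lipschitz and vanishes on $V$,

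$$|\zeta(a)|\le C\min\{R,\operatorname{dist}(a,V)\}.$$

For $j\ge1$ we have $\operatorname{dist}(a,V)\le d(a)$. So (8) shows that $\zeta$ is $C$-Lipschitz on $V\cup S$, and (9) gives $|\langle\zeta(a),b-a\rangle|\le C|b-a|^2$ there. Both properties are immediate for $j=0$.

Lemma 4 now gives a function $U'$ that vanishes on $V\cup S$ and has gradient $\zeta$ there. Multiply it by a smooth cutoff that equals one near $V\cup S$ and is supported within distance $\epsilon'R$ of this set. The product is bounded by $C\epsilon'R^2$. Its gradient is bounded by $CR$ and is $C/\epsilon'$-Lipschitz. Adding it to $U$ makes $v$ stratified on $V\cup S$.

There are boundedly many steps. Choosing $\epsilon'$ small enough at each of them gives $|U|\le\epsilon R^2$. ∎

### B. Motion in a window of levels

We say that the process *stays in the window $h$ for $\tau$ steps* if $s^r\in\mathcal B$ and $|\phi(s^r)-\phi(s^0)|\le h$ for all $r\le\tau$. Define the martingale

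$$\mu^t=\sum_{r<t}\big(e^r-\mathbb E[e^r\mid\text{past}]\big).$$

Its increments are $C\sigma$-sub-Gaussian by (B3).

**Lemma 13.** Let $s^0=z\in\mathcal B$, $\sigma^2\le h\le2$ and $\tau\ge1$, and let $w$ be a Lipschitz field. The following holds outside an event of probability $C\tau e^{-ch/\sigma^2}$. If the process stays in the window $h$ for $\tau$ steps, then each of these steps has length at most $C\sqrt h$. Moreover, for all $t\le\tau$,

$$|s^t-z|\le C_1\sqrt{h\tau},\qquad|\mu^t|\le\sqrt{h\tau},\tag{10}$$

$$\Big|\langle w(z),s^t-z-\mu^t\rangle_z+\sum_{r<t}\langle w,\nabla\phi\rangle(s^r)\Big|\le C\|w\|h\tau.\tag{11}$$

*Proof.* Discard the events $|e^r|^2>h$ for $r<\tau$. In the window, (4) then gives $|\nabla\phi(s^r)|^2\le Ch$, which bounds the steps. For any $\Psi$ whose gradient is $\omega$-Lipschitz,

$$\Psi(s^t)-\Psi(z)=\sum_{r<t}\langle\nabla\Psi(s^r),e^r\rangle-\sum_{r<t}\langle M\nabla\Psi,\nabla\phi\rangle(s^r)+O(\omega h\tau).\tag{12}$$

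We also use the maximal inequality for sub-Gaussian martingales. If $q^r$ is predictable and $|q^r|\le Q$, then, except with probability $Ce^{-ch/\sigma^2}$,

$$\max_{t\le\tau}\Big|\sum_{r<t}\langle q^r,\mu^{r+1}-\mu^r\rangle\Big|\le Q\sqrt{h\tau}.$$

Applied coordinatewise, with a change of $c$, this gives the bound on $\mu^t$.

Put $R=C_1\sqrt{h\tau}$. For the first bound in (10), we may assume $R\le\operatorname{diam}\mathcal B$. Take a fixed smooth $\chi$ that vanishes at $0$ and equals one outside the unit ball, and let $\psi(s)=R^2\chi((s-z)/R)$. Apply Lemma 12 to a fixed multiple of $M\nabla\psi$, rescale, and subtract the result from $\psi$. We obtain $\Psi$ with a $C$-Lipschitz gradient such that

$$|\Psi-\psi|\le R^2/4,\qquad|\nabla\Psi|\le CR,\qquad|\langle M\nabla\Psi,\nabla\phi\rangle|\le C|\phi-\phi(z)|.$$

By (12), $\Psi(s^t)-\Psi(z)\le CR\sqrt{h\tau}+Ch\tau$. This is less than $R^2/2$ if $C_1$ is large, so $s^t\in B(z,R)$.

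For (11), apply Lemma 12 to $w/\|w\|$ with $R=1$, and let $\Psi=\|w\|U$. Then $\langle\nabla\Psi(z),\cdot\rangle=\langle w(z),\cdot\rangle_z$. By (10), the left side of (12) is $\langle w(z),s^t-z\rangle_z+O(\|w\|h\tau)$. By (7), we may replace $M\nabla\Psi$ by $w$ with an error of the same order.

Finally, apply the maximal inequality to $q^r=\nabla\Psi(s^r)-\nabla\Psi(z)$, stopped when the first bound in (10) fails. The means of the $e^r$ contribute $O(\|w\|\sigma^2\tau)$. So the first sum in (12) is $\langle w(z),\mu^t\rangle_z+O(\|w\|h\tau)$. ∎

**Lemma 14.** If $\varphi(s^0)\le\bar\varphi+2$, $0<h\le\alpha$ and $\tau\ge1$, then

$$\mathbb P\Big(\max_{r\le\tau}\phi(s^r)\ge\phi(s^0)+h\Big)\le C\tau^Ce^{-ch/\sigma^2}.$$

*Proof.* An *ascent of height $h$ and length $\tau$* is the event that the process stays in the window $2h$ for $\tau$ steps and $\phi(s^\tau)\ge\phi(s^0)+h$. Call an event *rare* if its probability is at most $C\tau^Ce^{-ch/\sigma^2}$. Throughout, we may assume that $h/\sigma^2$ is large.

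By (4), it is rare for one step inside $\mathcal B$ to increase $\phi$ by more than $h$. Apart from this event, the event in the lemma contains an ascent. It ends at the first time $u$ with $\phi(s^u)\ge\phi(s^0)+h$, and it starts at the last earlier time at which $\phi\le\phi(s^u)-h$. By a union bound, it suffices to show that ascents are rare.

Put $R=\sqrt{h\tau}$. We prove the following statement by downward induction on $k=m,\dots,0$. Each step passes to a smaller ascent and gains one direction, in the manner of dimension reduction in geometric measure theory.

> There is $\epsilon_k>0$ with the following property. Let $z\in\mathcal B$ and $\theta_1,\dots,\theta_k\in\mathbb R$. Let $v_1,\dots,v_k$ be fields whose values at $z$ are orthonormal for $\langle\cdot,\cdot\rangle_z$, with
> $$\|v_j\|\le\epsilon_k/R,\qquad|\langle v_j,\nabla\phi\rangle-\theta_j|\le\epsilon_kh/R\ \text{ on }\mathcal N,$$
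> where $\mathcal N=\{s\in\mathcal B:|s-z|\le4C_1R,\ |\phi(s)-\phi(z)|\le2h\}$. Then an ascent from $z$ of height $h$ and length $\tau$ is rare.

The case $k=0$ is what we need. We will choose $\eta$ small and then $\epsilon=\epsilon_k$ much smaller. The constants $C$ below are independent of both, while those in the definition of a rare event may depend on them.

*Step 1: the known directions.* Let $y_j(s)=\langle v_j(z),s-z\rangle_z$. Discard the exceptional events of Lemma 13 for the $v_j$. Also discard the rare events that some $|\mu^t|>\epsilon R$ or some $|e^r|^2>\epsilon h$. On a remaining ascent, (11) gives

$$y_j(s^t)=-\theta_jt+O(\epsilon R).$$

By (10), either no ascent remains or $|\theta|\le Ch/R\le C$. In the second case, put $\psi=\phi-\sum_j\theta_jy_j$. Then

$$\psi(s^t)=\phi(s^t)+|\theta|^2t+O(\epsilon h).\tag{13}$$

Let $E$ be the set of exceptional levels in (5) for $\psi$ and $z$.

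*Step 2: a smaller ascent.* Put $h'=\eta h$ and $J=\lfloor1/(3\eta)\rfloor$. For $1\le i\le J$, let $u_i$ be the first time at which $\phi\ge\phi(z)+3ih'$. Let $t_i$ be the last earlier time at which $\phi\le\phi(s^{u_i})-h'$.

One step increases $\phi$ by at most $C\epsilon h\le h'/2$. So the intervals $[t_i,u_i]$ do not overlap, each carries an ascent of height $h'$, and $\phi(s^{t_{i+1}})\ge\phi(s^{t_i})+2h'$. By (13), the numbers $\psi(s^{t_i})$ are $h'$-separated.

The size of $E$ is bounded. Hence, for a small $c_1$ independent of $\eta$, at most $J/3$ of these numbers are within $c_1h$ of $E$. Fewer than $J/3$ of the intervals are longer than $3\tau/J$. So there is an ascent of height $h'$ and length $\tau'\le10\eta\tau$ from a point $z'$ with

$$|z'-z|\le2C_1R,\qquad0\le\phi(z')-\phi(z)\le h,\qquad\operatorname{dist}(\psi(z'),E)\ge c_1h.\tag{14}$$

There are at most $\tau^2$ choices of its starting time and length. It remains to show that such an ascent is rare for each fixed $z'$ satisfying (14).

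*Step 3: a new direction.* Put $R'=\sqrt{h'\tau'}\le4\eta R$, and define $\mathcal N'$ from $z',h',R'$. Then $\mathcal N'\subset\mathcal N$, and $|\psi-\psi(z')|\le C\eta h$ on $\mathcal N'$. By (5), there is $w$ with $w(z)=0$, $\|w\|\le C/h$ and $\langle w,\nabla\psi\rangle=1+O(\eta)$ on $\mathcal N'$.

Choose constants $b_j$ so that the value of $\tilde w=w-\sum_jb_jv_j$ at $z'$ is orthogonal to each $v_j(z')$ for $\langle\cdot,\cdot\rangle_{z'}$. If $k\ge1$, the bound on $\|v_j\|$ forces $R\le C\epsilon$. So the vectors $v_j(z')$ and the inner product differ from those at $z$ by $O(\epsilon)$. It follows that $|b_j|\le CR/h$, that $\|\tilde w\|\le C/h$, and that

$$\langle v_j(z),w(s)\rangle_z=b_j+O(\eta R/h)\qquad(s\in\mathcal N').$$

On $\mathcal N'$, we therefore have

$$\langle\tilde w,\nabla\phi\rangle=\langle w,\nabla\psi\rangle+\sum_j\theta_j\langle v_j(z),w\rangle_z-\sum_jb_j\langle v_j,\nabla\phi\rangle=1+O(\eta).$$

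Apply Lemma 13 at $z'$ to $\tilde w$. Outside a rare event, the smaller ascent implies $\tau'(1-C\eta)\le C|\tilde w(z')|R'$. So either this ascent is rare or $|\tilde w(z')|\ge cR'/h'$. If $k=m$, then $\tilde w(z')=0$ and the first alternative holds. This starts the induction.

In the second alternative, let $v_{k+1}$ be $\tilde w$ normalised at $z'$. Then $\|v_{k+1}\|\le C\eta/R'$, and $\langle v_{k+1},\nabla\phi\rangle$ is within $C\eta h'/R'$ of a constant on $\mathcal N'$. The old fields satisfy the same bounds, because $R'\le R$ and $h/R\le4h'/R'$. Orthonormalise the fields at $z'$, using constant coefficients. If $C\eta\le\epsilon_{k+1}$, the statement for $k+1$ shows that the smaller ascent is rare. ∎

### C. Travelling along a level set

Put $h_0=A_0\sigma^2\Lambda$, where $A_0$ is a large constant that will be fixed in the proof of Theorem 6. Since $\alpha\ge\sigma$, we have $h_0=o(\alpha)$ as $\sigma\to0$. For a level $\ell\le\alpha(\bar\varphi+3/2)$, define

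$$\Theta=\{s\in\mathcal B:\ \phi(s)-c_0|\nabla\phi(s)|^2<\ell-2h_0\}.$$

By (4), for small $\sigma$, one step from $\Theta$ brings $\phi$ below $\ell-h_0$ with probability at least $c$.

Suppose that $s\in\mathcal B\setminus\Theta$ is within $O(\sigma)$ of a point $z$ with $\phi(z)\le\ell+h$, where $h\ge h_0$. Then

$$c_0|\nabla\phi(s)|^2\le\phi(s)-\ell+2h_0\le Ch+C\sigma|\nabla\phi(s)|,$$

and hence

$$|\nabla\phi(s)|^2+|\phi(s)-\ell|\le Ch.\tag{15}$$

By (B3), one step from $s$ then lands in $B(z,\sigma)$ with probability at least $e^{-Ch/\sigma^2}$. We call such a step a *jump*.

A *$k$-frame of size $\omega$ at $z$* consists of fields $v_1,\dots,v_k$ whose values at $z$ are orthonormal for $\langle\cdot,\cdot\rangle_z$, and which satisfy

$$\|v_j\|\le\omega,\qquad|\langle v_j,\nabla\phi\rangle|\le\omega|\phi-\ell|.$$

For a small fixed $c_2$, its *slice of height $h$* is

$$Y=\{s\in\mathcal B:\ |\phi(s)-\ell|\le h,\ \ |s-z|\le c_2/\omega,\ \ \langle v_j(z),s-z\rangle_z=0\text{ for all }j\}.$$

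For $k=0$, only the first condition is imposed. The slices belong to one definable family, although the fields need not be definable.

**Lemma 15.** For each $k\le m$ and $A\ge A_0$, there is $C_A$ such that the following holds for small $\sigma$. Let $Y$ be the slice of height $A\sigma^2\Lambda$ of a $k$-frame at $z$. Let $z'$ and $z$ lie in the same component of $Y$. From any point of $B(z',\sigma)$, the process enters $\Theta\cup B(z,\sigma)$ within $C_A\sigma^{-2}\Lambda^{2(m-k)}$ steps with probability at least

$$\exp\big(-C_A\Lambda^{2(m-k)+1}\big).$$

*Proof.* We use downward induction on $k$. For $k=m$, we have $z'=z$ and there is nothing to prove. Let $k<m$. We will choose $A'$ large in terms of $A$, then $\epsilon$ small, and finally $\sigma$ small. The constants $c,C$ are independent of these choices. Whenever the process enters $\Theta$, we are done.

*Step 1: cutting a path into pieces.* Join $z'$ to $z$ by a path $\gamma:[0,l]\to Y$ from a definable family. Its coordinates are monotone on boundedly many pieces. So we may parametrise it by $\ell_1$ arclength, and $l\le C\operatorname{diam}Y$.

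Let $E$ be as in (6), and put $d(t)=\operatorname{dist}(t,E)$. For $t\notin E$, the vector $\gamma'(t)$ is orthogonal to the $v_j(z)$ for $\langle\cdot,\cdot\rangle_z$. Since $c_2$ is small, $\gamma'(t)$ and the vectors $v_j(\gamma(t))$ are uniformly independent. For $k\ge1$ we also have $\omega\le C/d(t)$. Adding the field in (6) and orthonormalising gives a $(k+1)$-frame of size $C/d(t)$ at $\gamma(t)$.

Going backwards from $l$, cut $[0,l]$ into intervals $[t',t]$ of length $\max\{\epsilon d(t)/\Lambda,\sigma\}$. The last interval may be shorter. There are $O(\Lambda^2/\epsilon)$ intervals. Those of length at most $\sigma$ are crossed by one jump.

Consider any other interval, and restart the process in $B(\gamma(t'),\sigma)\setminus\Theta$. Put $b=\gamma(t)$ and $D=\epsilon d(t)/\Lambda\ge\sigma$. Now let $v_1,\dots,v_{k+1}$ denote the frame at $b$. Its size is $\omega'=C\epsilon/(\Lambda D)$. Define

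$$y(s)=\big(\langle v_j(b),s-b\rangle_b\big)_{j\le k+1},\qquad H=A'\sigma^2\Lambda.$$

We *stop* the process if $|\phi-\ell|>H$.

*Step 2: steering the noise.* Fix a small $c'>0$. There are $c_3,C_3,c>0$ with the following property. If $D'\ge C_3\sigma$, $|u|\le CD'$ and $\tau=\lfloor c_3D'^2/\sigma^2\rfloor$, then

$$\mathbb P(|\mu^\tau-u|\le c'D')\ge c.\tag{16}$$

To see this, add to each conditional density the term

$$c_m\sigma^{-m-2}\tau^{-1}\langle u,e\rangle\mathbf 1_{|e|\le\sigma},$$

where $c_m$ is chosen so that the mean moves by $u/\tau$. By (B3), the relative change of the density is $O(|u|/(\sigma\tau))$, which is at most $1/2$ for large $C_3$. This defines a new law $\mathbb Q$.

Under $\mathbb Q$, the second moment of $\mu^\tau-u$ is at most $C\sigma^2\tau$. So the event in (16) has $\mathbb Q$-probability at least $1/2$ for small $c_3$. Moreover,

$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]\le\big(1+C|u|^2/(\sigma\tau)^2\big)^\tau\le C.$$

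The Cauchy–Schwarz inequality gives (16).

*Step 3: reducing $y$.* Initially $|y|\le D_0:=CD$. We run rounds $i=0,1,\dots$ as long as $D_i=2^{-i}D_0\ge C_3\sigma$. Round $i$ lasts $\tau_i=\lfloor c_3D_i^2/\sigma^2\rfloor$ steps. It starts at a point $a$ with

$$|y(a)|\le D_i,\qquad|a-b|\le C\sqrt{A'\Lambda}\,D.\tag{17}$$

Apply (16) to $u=-\sum_jy_j(a)v_j(b)$. Apply Lemma 13 at $a$ to each $v_j$, with window $2H$. Its exceptional probability tends to zero if $A'$ is large. Thus, with probability at least $c/2$, either the process is stopped or it ends the round at a point $a^+$ with $|\mu^{\tau_i}-u|\le c'D_i$ and

$$|\langle v_j(a),a^+-a-\mu^{\tau_i}\rangle_a|\le C\omega'H\tau_i\le CA'\epsilon D_i.$$

Replacing $\langle v_j(a),\cdot\rangle_a$ by $\langle v_j(b),\cdot\rangle_b$ changes the left side by at most

$$C\omega'|a-b|\sqrt{H\tau_i}\le CA'\epsilon D_i.$$

For small $c'$ and $\epsilon$, we conclude that $|y(a^+)|\le D_i/2$. By (10), the displacement during the round is at most $C\sqrt{A'\Lambda}\,D_i$. These bounds sum geometrically, which maintains (17).

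There are at most $C\Lambda$ rounds, lasting $O(\sigma^{-2})$ steps in total. So, with probability at least $\sigma^{C_4}$, either all rounds succeed or the process is stopped. The constant $C_4$ does not depend on $A'$.

By (15), the initial level is at most $\ell+H/2$. Lemma 14 bounds the probability of stopping above $\ell+H$ by $C\sigma^{cA'-C}$. This is at most $\sigma^{C_4}/2$ for large $A'$. Stopping below $\ell-H$ puts the process in $\Theta$. Hence, with probability at least $\sigma^{C_4}/2$, the process enters $\Theta$ or all rounds succeed.

*Step 4: returning to the path.* Suppose that all rounds succeed. The final point $a$ satisfies $|y(a)|\le C\sigma$. Let $K$ be the union of $\gamma([t',t])$ and the polygon from $\gamma(t')$ through the iterates to $a$. This set is connected and contains $a$ and $b$. It lies within distance $C\sqrt{A'\Lambda}\,D=o(1/\omega')$ of $b$. The edges of the polygon have length at most $C\sqrt H$ and $\nabla\phi$ is Lipschitz, so $|\phi-\ell|\le CH$ on $K$.

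For $s\in K$, solve

$$\dot x=\sum_jq_j(x)v_j(x),\qquad x(0)=s,$$

for unit time, with the coefficients chosen so that $y(x)$ has constant derivative $-y(s)$. This is possible because the $v_j$ remain close to their values at $b$, and the coefficients are $O(|y(s)|)$. Let $\pi(s)$ be the endpoint. The map $\pi$ is continuous, and

$$y(\pi(s))=0,\qquad\pi(b)=b,\qquad|\pi(s)-s|\le C|y(s)|.$$

Along the solution, the derivative of $\phi-\ell$ is at most $C\omega'|y(s)||\phi-\ell|$ in absolute value. By Gronwall's inequality, $|\phi-\ell|$ at most doubles. In particular, the solution remains in $\mathcal B$.

Therefore $\pi(a)$ and $b$ lie in the same component of the slice of height $CH$ of the $(k+1)$-frame. Since $|a-\pi(a)|\le C\sigma$, one jump reaches $B(\pi(a),\sigma)$. The induction hypothesis then takes the process to $\Theta\cup B(b,\sigma)$.

Each interval is thus crossed in $O_A(\sigma^{-2}\Lambda^{2(m-k)-2})$ steps, with probability at least $\exp(-O_A(\Lambda^{2(m-k)-1}))$. There are $O_A(\Lambda^2)$ intervals, and the lemma follows. ∎

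### D. Proof of Theorem 6

*Traps.* The critical set of $\varphi$ in a sublevel set has finitely many components, and $\varphi$ is constant on each of them. Decrease $\delta$ so that, for each well $Z$ in $\{\varphi\le\bar\varphi+2\}$, we have $\varphi>\varphi(Z)$ on $\{0<\operatorname{dist}(\cdot,Z)\le\delta\}$. This is possible because a nearby point at the same level would be a local minimiser, and so would belong to $Z$. Define

$$\mathcal W_Z(\eta)=\{s:\operatorname{dist}(s,Z)\le\delta,\ \varphi(s)\le\varphi(Z)+\eta\}.$$

These compact sets shrink to $Z$ as $\eta\to0$. Fix $\eta\in(0,1/2)$ such that

$$\operatorname{dist}(s,Z)+|M\nabla\varphi(s)|\le\delta/2\quad\text{on }\mathcal W_Z(2\eta).\tag{18}$$

A process started in $\mathcal W_Z(\eta)$ remains in $\mathcal W_Z(2\eta)$ as long as $|e^r|\le\delta/2$ and $\phi$ does not climb by $\alpha\eta$. From now on, constants may also depend on $\delta$.

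*Descent between exceptional levels.* Let $E$ be the finite set in (5) for $\psi=\varphi$ and a fixed base point. It does not depend on $\alpha$ or $\sigma$. By (5), it contains every critical value of $\varphi$ on $\mathcal B$.

Start at $z$ with $\varphi(z)\le\bar\varphi+1$, and suppose that

$$d:=\min\{\operatorname{dist}(\phi(z),\alpha E),\alpha\}\ge h_0.$$

Dividing the field in (5) by $\alpha$, we obtain $\|w\|\le C/d$ and $|\langle w,\nabla\phi\rangle-1|\le C|\phi-\phi(z)|/d$.

Take $h=\epsilon d$ with a small fixed $\epsilon$, and $\tau=\lceil\sigma^{-2}\rceil$. Outside the exceptional event of Lemma 13, staying in the window $h$ for $\tau$ steps implies $\tau/2\le C\sqrt{h\tau}/d$. This gives $\tau\le C/h_0$, which is false for small $\sigma$. By Lemma 14, the process is unlikely to leave the window upwards. We now fix $A_0$ so large that both failure probabilities are at most $\sigma$.

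Thus $\phi$ drops by at least $\epsilon d$ within $\tau$ steps, with probability at least $1-2\sigma$. Since $E$ is finite, there can be only $O(\Lambda)$ successive drops of this kind. With probability at least $1/2$, the process therefore reaches, in $O(\Lambda\sigma^{-2})$ steps, a point $z'$ with

$$\phi(z')\le\phi(z),\qquad|\phi(z')-\ell|\le h_0\ \text{ for some }\ell\in\alpha E.$$

*Crossing an exceptional level.* Let $K$ be the component of $\{\phi\le\ell+2h_0\}$ that contains $z'$. The minimum of $\phi$ on $K$ is at most $\ell+h_0$, so it is attained at a local minimiser and belongs to $\alpha E$. Since $h_0=o(\alpha)$, this minimum is either $\ell$ or at most $\ell-c\alpha$.

In the first case, the minimisers on $K$ form a union of wells. Let $Z$ be one of them. The connected set $K$ cannot meet $\{\operatorname{dist}(\cdot,Z)=\delta\}$, by (18). Hence $z'\in\mathcal W_Z(\eta)$.

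In the second case, follow a path in $K$ from $z'$ until it first reaches the level $\ell-3h_0$, at a point $b$. Then $z'$ and $b$ lie in one component of $\{|\phi-\ell|\le3h_0\}$. For $s\in B(b,\sigma)$,

$$\phi(s)-c_0|\nabla\phi(s)|^2\le\phi(b)+C\sigma^2<\ell-2h_0,$$

so $B(b,\sigma)\subset\Theta$. Apply Lemma 15 with $k=0$ and take one further step. With probability at least $\exp(-C\Lambda^{2m+1})$, the value of $\phi$ falls below $\ell-h_0$.

*Conclusion.* Alternate the two stages at most $|E|$ times. From any point of $\{\varphi\le\bar\varphi+1\}$, the process enters some $\mathcal W_Z(\eta)$ within $\sigma^{-3}$ steps with probability at least $e^{-\Gamma}$, where $\Gamma=C\Lambda^{2m+1}$.

Repeat this trial $\lceil2\Lambda e^\Gamma\rceil$ times, which takes at most $N_1$ steps. The probability that all trials start in $\{\varphi\le\bar\varphi+1\}$ and all fail is at most $\sigma^2$. By Lemma 14 and (B3), the probability of leaving this sublevel set, or of leaving the trap after entering it, before time $N_2$ is at most $CN_2^Ce^{-c\alpha/\sigma^2}$. This is at most $\sigma/2$ if the constant in $N_2$ is large, because $\alpha/\sigma^2\ge1/\sigma$. ∎

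### E. Proof of Theorem 5

We use the Douglas–Rachford envelope [22] and recall the properties that we need. On $\mathbb R^{np}$, let $F(x)=\sum_if_i(x_i)$. Let $G(x)=g(x_1)$ if all blocks of $x$ agree, and $G(x)=+\infty$ otherwise. For $s\in\mathbb R^{np}$, put

$$u=\operatorname{Prox}_{F/\beta}(s),\qquad\lambda=-\nabla F(u),\qquad v=\operatorname{Prox}_{G/\beta}(u+\lambda/\beta).$$

Define

$$\mathcal L(u,x,\lambda)=F(u)+G(x)+\langle\lambda,u-x\rangle+\tfrac\beta2|u-x|^2,$$

$$\varphi(s)=\min_x\mathcal L(u,x,\lambda)=\mathcal L(u,v,\lambda).$$

The function $\varphi$ is tame. Differentiating it gives

$$v-u=-M\nabla\varphi,\qquad M=\beta^{-1}\big(\beta I-\nabla^2F(u)\big)^{-1}\big(\beta I+\nabla^2F(u)\big).$$

By (A1) and (A4), $M$ is locally Lipschitz, symmetric, bounded and uniformly positive definite. Consequently, $\nabla\varphi$ is locally Lipschitz.

Write $s(x)=(x+\nabla f_i(x)/\beta)_i$ for $x\in\mathbb R^p$. The descent lemma and the definition of $\varphi$ give

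$$\varphi(s)\ge f(v_1)+\tfrac{\beta-L}2|u-v|^2,\qquad\varphi(s(x))\le f(x).\tag{19}$$

The first inequality shows that $\varphi$ is coercive, so (B1) holds. The critical points of $\varphi$ are exactly the points $s(x)$ with $x$ stationary for $f$, and $\varphi(s(x))=f(x)$ at these points. By the second inequality, if $s(x)$ is a local minimiser of $\varphi$, then $x$ is a local minimiser of $f$. Every well of $\varphi$ is therefore the image of a well of $f$.

Let $u^+,\lambda^+$ correspond to $s^+=s+v-u$. Then $u^+$ minimises the $(\beta-L)$-strongly convex function $\mathcal L(\cdot,v,\lambda)$, and $\lambda^+=\lambda+\beta(u^+-v)$. Hence

$$\varphi(s^+)\le\mathcal L(u^+,v,\lambda^+)\le\varphi(s)-\Big(\frac{\beta-L}2-\frac{L^2}\beta\Big)|u^+-u|^2.$$

The bracket is positive by (A4), and $|u-v|\le(1+L/\beta)|u^+-u|$. This proves (B2) with $\alpha=1$.

In Algorithm 1 we have $\lambda^r=-\nabla F(x^r)$. With $s^r=x^r-\lambda^r/\beta$, it follows that $x^r=u(s^r)$ and $s^{r+1}=s^r+x_0^{r+1}-x^r$. Lemma 1 and the nonexpansiveness of the proximal map give (3), with

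$$e^r=\sigma_r\xi^r+b^r,\qquad|b^r|\le C\rho^{t_r}(1+|s^r|),\tag{20}$$

where $b^r$ is determined by the past.

*Part (a).* Take $\bar\varphi=\varphi(s^0)$. Modify the process by setting $b^r=0$ whenever $s^r\notin\mathcal B$. Then (B3) holds. On the event in Theorem 6, the modification has no effect up to time $N_2$. Since $u$ is Lipschitz, (a) follows.

*Part (b).* By (2), $\sigma_r\xi^r\to0$ almost surely. Also by (2), there are infinitely many $J$ with $\sigma_{2J}\ge\sigma_J/2$, since otherwise $\sigma_r$ would decay polynomially.

Fix $\bar\varphi$ and $\delta$, and consider the event that $\varphi(s^r)\le\bar\varphi$ for all $r$. On the time interval $[J,2J]$, hypothesis (B3) holds with $\sigma=\sigma_J$ and a fixed $\kappa$, after the same modification as in (a). For large $J$, (2) gives $N_1\le J/2$. So the probability that our event occurs and the process stays more than $\delta$ away from all wells during $[J,2J]$ is at most $\sigma_J$.

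Let $J\to\infty$, and let $\bar\varphi$ and $1/\delta$ run through the integers. Almost surely on the event of boundedness, some well $Z$ satisfies $\liminf_r\operatorname{dist}(s^r,Z)=0$, and $e^r\to0$.

For small $\eta$, the level $\varphi(Z)+\eta$ is not critical. So $\varphi-c_0|\nabla\varphi|^2$ is strictly below this level on the compact set $\mathcal W_Z(\eta)$. By (4) and (18), this set is invariant once $e^r$ is small enough. The process enters it at arbitrarily late times, and $\eta$ is arbitrary. Hence $\operatorname{dist}(s^r,Z)\to0$, which gives the claims about $x_i^r$.

Finally, $s^{r+1}=\nabla F(u(s^r))/\beta+x_0^{r+1}$. The first term is Lipschitz in $s^r$ with constant $L/(\beta-L)<1$. If $\operatorname{dom}g$ is bounded, the second term is almost surely bounded, and so are the iterates. ∎

## V. A Trapping Example

We prove Theorem 7 by hiding all descent from a saddle in a thin horn. Write $x=(x_{(1)},y)\in\mathbb R\times\mathbb R^{p-1}$, where $p$ will be chosen in terms of $a$.

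Take $C^3$ piecewise polynomial functions $\chi$ and $\vartheta$. Let $\chi$ have compact support and equal one on $[0,1]$. Let $\vartheta(0)=-1$ and $\vartheta=1$ on $[1,\infty)$. Let $g$ be the indicator of the unit ball, and set $f_i(0)=0$ and

$$f_i(x)=\chi(|x|)\,|x|^8\,\vartheta\big(|y|^2/|x|^4\big).$$

Near $0$, the derivatives of order $j\le3$ are $O(|x|^{8-2j})$. Thus (A1) and (A2) hold. The origin is stationary, and it is not a local minimiser because $f=-n|x|^8$ on the line $y=0$ near $0$.

Outside the horn $\mathcal H=\{|y|\le|x|^2\}$, the function $f_i$ agrees with the radial function $\tilde f_i(x)=\chi(|x|)|x|^8$. Let $L$ be a Lipschitz constant for both gradients. Run Algorithm 1 on the $\tilde f_i$ with the same dither, and denote its iterates and envelope by $\tilde x_i^r$, $\tilde s^r$ and $\tilde\varphi$. The local subproblems are strongly convex, so their solutions are determined by the first-order conditions. The two runs therefore coincide if $\tilde x_i^r\notin\mathcal H$ for all $i$ and all $r\ge1$.

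Near $s=0$ the constraint is inactive. So every block of $v$ equals the average of the vectors $u_i-\nabla\tilde f_i(u_i)/\beta$. Writing $\bar u$ for the average of the $u_i$, we obtain

$$|u_i-\bar u|+|\nabla\tilde f_i(\bar u)|\le C|u-v|.$$

Together with (19), this gives

$$c|s|^8\le\tilde\varphi(s)\le C|s|^2,\qquad|\nabla\tilde\varphi(s)|\ge c|s|^7.$$

Let $\Omega$ be the event that $|\sigma_r\xi^r|\le(r+r_0)^{-a/2}$ for all $r$. Its probability tends to one as $r_0\to\infty$. On $\Omega$, as long as $\tilde s^r$ is near $0$, (4) and (20) yield

$$\tilde\varphi(\tilde s^{r+1})\le\tilde\varphi(\tilde s^r)-c\,\tilde\varphi(\tilde s^r)^7+C(r+r_0)^{-a}.$$

Put $q=\min\{a,1\}/8$, so that $7q<a$ and $7q<1+q$. The map $t\mapsto t-ct^7$ is increasing near $0$, and each step has length $O(|\tilde s^r|+|e^r|)$. For large $r_0$, induction shows that the process stays near $0$ and that $\tilde\varphi(\tilde s^r)\le(r+r_0)^{-q}$. Hence, on $\Omega$,

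$$|\tilde x_i^r|\le R_r:=C(r+r_0)^{-q/8}.$$

The radial problem, its initial point and the law of the dither are invariant under simultaneous rotation of all blocks. For $r\ge1$, the vector $\tilde x_i^r$ is therefore almost surely nonzero and has a uniformly distributed direction, independent of its length. It follows that

$$\mathbb P\big(\tilde x_i^r\in\mathcal H,\ |\tilde x_i^r|\le R_r\big)\le CR_r^{p-1}.$$

Choose $p$ with $(p-1)q>8$. The sum of these probabilities over $i$ and $r$ then tends to zero as $r_0\to\infty$. With probability at least $1/2$, the event $\Omega$ occurs and the two runs coincide. On this event, $x_i^r\to0$ for every $i$. ∎

The choice $\sigma_r=\min\{\sigma,(r+r_0)^{-a}\}$ is constant for $r\le\sigma^{-1/a}-r_0$. So the example also rules out an escape bound $\sigma^{-K}$ with one exponent $K$ for all instances.

## VI. Conclusion

Under (A1)–(A4), dithered distributed ADMM reaches local minimisers in a time that is quasi-polynomial in the inverse noise level, however degenerate the saddles are. With a slowly vanishing dither, bounded iterates approach local minimisers almost surely, and $O(\log\log r)$ consensus steps per iteration suffice. No polynomial rate of decay works for all instances.

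A gap remains between these results. We have not proved a polynomial escape bound with an exponent depending on the instance, and we do not claim that the power $2m+1$ is optimal. Such a bound would allow the second condition in (2) to be replaced by $\log(1/\sigma_r)=o(\log r)$, matching Theorem 7.
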